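# Subspace Encoder Identification without Model Stability: A Sharp √N Threshold for the Truncation Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace encoder method fits a neural state-space model on all overlapping length-$T$ subsections of a record of $N$ samples. Its consistency proof requires every candidate model to be a uniformly stable predictor. We determine how far this requirement can be removed. Consider stationary ergodic data with bounded input and noise-free output and sub-Gaussian innovations. Let the encoder be strictly causal, and let the model set be compact, Lipschitz, and contain a predictor with a square-summable transient. If $T\to\infty$ and $T=o(\sqrt N)$, then global minimizers converge almost surely to the models with the smallest transient. For an i.i.d. input and an exponentially forgetting system, their clipped prediction risk also tends to zero, at rate $(T+\log N)^2/N$ if an exact model exists. The threshold is sharp. For every sequence $T\le N/4$ that is not $o(\sqrt N)$, each conclusion fails on a compact subfamily of one five-state ReLU network, for a unit delay with random binary input and Gaussian noise. The same network shows that the risk $T^2/N$ is attained for $\log N\ll T\le\sqrt N$, even with full overlap.

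## 1 Introduction

Nonlinear state-space models parametrized by *artificial neural networks* (ANNs) are hard to fit over a long record, because the sensitivity of the cost can grow exponentially with the simulation length [2]. The *subspace encoder network* (SUBNET) of Beintema, Schoukens and Tóth [1] therefore evaluates the prediction error on overlapping subsections of length $T$. Each subsection is initialized by a learned function of past data.

In [1], the estimator is shown to be consistent as $T,N\to\infty$, with no restriction on their relative growth. The proof uses the theory of Ljung [3] and inherits its *predictor convergence* condition: all models in the set must forget the past at a common exponential rate. Training does not enforce this, and an ordinary box of ANN weights contains unstable and chaotic models. Since truncation was introduced to cope with such models, it is natural to ask whether it can also replace the stability condition. We show that it can, exactly up to $T=o(\sqrt N)$.

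Our main contributions are the following.

- **Consistency without stable models.** For $T\to\infty$ and $T=o(\sqrt N)$, we prove strong consistency for compact Lipschitz model sets containing a predictor with a square-summable transient. Differentiability and an exact encoder are not needed (Theorem 10).
- **The worst-case prediction risk.** For an i.i.d. input, a forgetting system and an exact model in the set, the worst-case clipped risk has order $\min\{1,T^2/N\}$ when $\log N\ll T\le N/4$. The lower bound holds under full overlap (Theorems 9 and 11).
- **A lower bound for fully trainable networks.** For a unit delay with random binary input and Gaussian noise, and $\log N\le T=o(N)$, every global minimizer of a standard ReLU SUBNET has in-sample error of order $T^2/N$ per subsection (Theorem 13).
- **Sharpness of the threshold.** Both parameter and prediction consistency fail, for suitable compact model sets, whenever $T\le N/4$ is not $o(\sqrt N)$ (Corollary 14).

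Section 2 states the problem. Section 3 constructs the network behind the lower bounds and discusses earlier work. Section 4 contains the theorems and their proofs, and Section 5 concludes.

## 2 Problem setting and preliminaries

### 2.1 Data-generating system

The data $\{(u_k,y_k)\}_{k=1}^N$ come from the innovation form

$$x_{k+1}=f(x_k,u_k,e_k),\qquad y_k=\mu_k+e_k,\qquad \mu_k=h(x_k),\qquad k\in\mathbb Z. \tag{1}$$

Let $\mathcal F_{k-1}$ be generated by the whole input, the states up to time $k$, and the noise up to time $k-1$. Norms are Euclidean.

**Condition 1 (Data).** The process $(x,u,e)$ is stationary and ergodic, and $u_k,\mu_k$ are bounded. The innovation $e_k$ is independent of $\mathcal F_{k-1}$, and for some $\sigma>0$ it satisfies $\mathbb E\exp(\zeta^\top e_k)\le\exp(\sigma^2|\zeta|^2/2)$ for all $\zeta$.

The next condition concerns the system only. It is used only to bound errors on fresh data.

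**Condition 2 (Forgetting).** The input is i.i.d. There are a state $x^\circ$ and constants $C<\infty$, $0<\lambda<1$ with the following property. If (1) is restarted from $x^\circ$ at time $s$ with the same $u$ and $e$, then its noise-free output $\tilde\mu$ satisfies $\mathbb E|\mu_k-\tilde\mu_k|\le C\lambda^{k-s}$ for all $k\ge s$.

### 2.2 Identification problem

For a fixed lag $n$ and a parameter $\xi\in\Xi$, the SUBNET predictor is

$$\hat x_{t|t}=\psi_\xi(u_{t-n}^{t-1},y_{t-n}^{t-1}),\qquad \hat y_{s|t}=h_\xi(\hat x_{s|t}),\qquad \hat x_{s+1|t}=f_\xi(\hat x_{s|t},u_s,y_s-\hat y_{s|t}). \tag{2}$$

The encoder in [1] is also written with the argument $y_t$. We omit it, as does the one-step-ahead predictor form used in the consistency analysis of [1].

Throughout, $T\le N/4$, and $N$ is large enough that $M=N-T-n+1\ge N/2$. Sums over $t$ run over the $M$ starting times $n+1,\dots,N-T+1$. The estimate $\hat\xi_N$ is any global minimizer over $\Xi$ of

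$$V_N(\xi)=\frac1{MT}\sum_t\sum_{k=0}^{T-1}|y_{t+k}-\hat y_{t+k|t}|^2 .$$

**Condition 3 (Lipschitz model set).** The set $\Xi\subset[-L,L]^p$ is compact. Each $F\in\{f,h,\psi\}$ satisfies $|F_\xi(0)|\le L$ and

$$|F_\xi(v)-F_{\xi'}(v')|\le L\big(|v-v'|+(1+|v|)\,|\xi-\xi'|\big).$$

Every feedforward ANN with Lipschitz activations and a compact set of weights satisfies this, by induction on the layers. No stability is implied.

Let $d_{t,k}(\xi)=\hat y_{t+k|t}-\mu_{t+k}$ be the deviation from the optimal prediction. Define the *in-sample error* and the noise cross term by

$$Q_N(\xi)=\frac1M\sum_t\sum_{k<T}|d_{t,k}|^2,\qquad G_N(\xi)=\frac1M\sum_t\sum_{k<T}e_{t+k}^\top d_{t,k}.$$

Expanding the square gives

$$T\,V_N(\xi)=Q_N(\xi)-2G_N(\xi)+\text{a term independent of }\xi. \tag{3}$$

On fresh data, we use the *total transient* and the *clipped prediction risk*

$$R(\xi)=\sum_{k=0}^\infty\mathbb E|d_{t,k}(\xi)|^2,\qquad P_T(\xi)=\frac1T\sum_{k<T}\mathbb E\min\{1,|d_{t,k}(\xi)|^2\}.$$

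Clipping is used only in evaluation, because unstable models can have exponentially large outputs.

Put $R_*=\min_\Xi R$ and $\Xi_*=\arg\min_\Xi R$. A model is *exact* if $R(\xi)=0$. When one exists, as in the consistency proof of [1], $\Xi_*$ is the set of exact models. The weaker requirement $R_*<\infty$ allows an imperfect encoder whose error dies out.

**Lemma 4 (Sensitivity).** Under Condition 3, there is $\Lambda\ge2$, depending only on $L$ and $n$, with the following property. Suppose the inputs and outputs used in (2) have norm at most $Z\ge1$. Let $\hat y'$ be computed with $\xi'$ from data that differ by at most $\Delta$ per sample. Then

$$|\hat y_{t+k|t}|\le\Lambda^{k+1}Z,\qquad |\hat y_{t+k|t}-\hat y'_{t+k|t}|\le\Lambda^{k+1}\big(Z|\xi-\xi'|+\Delta\big).$$

**Proof.** Let $X_k=|\hat x_{t+k|t}|$ and $Y_k=|\hat x_{t+k|t}-\hat x'_{t+k|t}|$. Condition 3 gives $X_0\le CZ$, $Y_0\le C(Z|\xi-\xi'|+\Delta)$, and

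$$X_{k+1}\le C(X_k+Z),\qquad Y_{k+1}\le C\big(Y_k+\Delta+(X_k+Z)|\xi-\xi'|\big).$$

Induct on $k$ and apply Condition 3 to $h_\xi$. ∎

In particular, the partial sums of $R$ are continuous. Hence $R$ is lower semicontinuous and attains its minimum.

## 3 A gap-detecting network

### 3.1 Construction

All lower bounds concern the unit delay

$$y_k=u_{k-1}+e_k,\qquad u_k\text{ i.i.d. uniform on }\{0,1\}. \tag{4}$$

With Gaussian or zero noise, it satisfies Conditions 1 and 2. It has an exact one-state model with encoder $\hat x_{t|t}=u_{t-1}$. We run a four-state network in parallel with this model and add the two outputs.

Let $\rho(x)=\max\{x,0\}$. The added network has parameter

$$g=(\kappa,\vartheta,\alpha,\varepsilon,\gamma,\beta)\in\mathcal G=[0,1]^2\times[-1,1]^4.$$

Its state $(c,z,w,v)$ is set by the encoder to $(\kappa,0,0,1)$. With $r=\rho(2c-1)$ and $b=\rho(3z-1)-\rho(3z-2)$, it evolves by

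$$\begin{aligned}
c^+&=\kappa+\rho\big(u-\rho(u-2c)-\kappa\big), & z^+&=\rho(3z-2b-r)+\rho(\vartheta+r-1),\\
w^+&=w+\rho(r+b-1-w), & v^+&=0.
\end{aligned} \tag{5}$$

Its output is the deviation of the combined model:

$$d_{t,k}(g)=\alpha+\varepsilon\, b_{t+k|t}+\gamma\, w_{t+k|t}+\beta\, v_{t+k|t}. \tag{6}$$

The combined model has five states and two hidden ReLU layers. For (5), the first layer computes $\rho$ of $u$, $u-2c$, $2c-1$, $3z-1$, $3z-2$, $z$ and $w$. The second layer computes $\rho(w)$ and the four outer ReLU terms. One more neuron per layer carries the delay. All weights are affine in $g$ and lie in $[-3,3]$, so every compact $\Xi\subset\mathcal G$ satisfies Condition 3 with the same $p$ and $L$.

We call a model set *standard* if $n\ge1$, $n_{\mathrm x}\ge5$, its three networks have two hidden ReLU layers of at least eight neurons, and all weights range freely over $[-B,B]$ with $B\ge3$. A standard set contains all the models above.

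Fix $m\ge1$. A time $s$ is a *marker* if $u_{s-m}=\dots=u_{s-1}=1$. It is *visible* in the subsection starting at $t$ if $s-m\ge t$. The *age* $A_s\ge1$ is the distance from $s$ to the last marker strictly before $s$. A *table* is a binary sequence $\omega=(\omega_j)_{j\ge1}$, stored in one weight as $\vartheta_\omega=\sum_j2\omega_j3^{-j}$.

**Lemma 5 (Gap detection).** Let $\kappa=2^{-m}$ and $\vartheta=\vartheta_\omega$. Then:

1. $b_{s|t}=\omega_{A_s}$ if the marker $s-A_s$ is visible, and $b_{s|t}=0$ otherwise.
2. $w_{s|t}=1$ if some marker $s'<s$ has $s'-A_{s'}$ visible and $\omega_{A_{s'}}=1$. Otherwise $w_{s|t}=0$.

**Proof.** The first recursion is $c^+=\max\{\kappa,\min\{2c,u\}\}$. After a run of $j$ ones inside the subsection, $c=2^{\min\{j,m\}-m}$. Hence $r=1$ at visible markers and $r=0$ elsewhere.

If $z=\vartheta_{\omega'}$, then $z\in[0,1/3]$ when $\omega'_1=0$, and $z\in[2/3,1]$ when $\omega'_1=1$. So $b=\omega'_1$, and $3z-2b\in[0,1]$ stores the shifted table. Thus $z$ is shifted when $r=0$ and reloaded with $\vartheta_\omega$ when $r=1$. Since $z$ starts at zero, the first claim follows. The second follows from $w^+=\max\{w,r+b-1\}$. ∎

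Thus $w$ switches on, and stays on, after two consecutive visible markers whose gap is listed in the table. The reload makes overlapping subsections agree on the position in the table, which is why overlap does not protect against this network.

**Remark 6 (Smooth version).** Let $\chi$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Lemma 5 also holds for $r=\chi(2c-1)$, $b=\chi(3z-1)$ and

$$c^+=(1-u)\kappa+u(2c-r),\qquad z^+=r\vartheta+(1-r)(3z-2b),\qquad w^+=w+(1-w)rb .$$

A smooth cutoff outside the unit cube gives Condition 3. The examples below with $\Xi\subset\mathcal G$ can therefore be made to satisfy the differentiability condition of [1].

### 3.2 Comparison to the state-of-the-art

Several finite-sample refinements of [3] retain uniform control of the predictors. Stamouli, Ziemann and Pappas [4] assume parameter gradients bounded uniformly in time. Petreczky et al. [5] assume uniformly exponentially convergent models. Schiller and Müller [6] compare fixed and free initial states through a cumulative output error, with sufficient conditions based on incremental output stability. For linear regression, Tu, Frostig and Soltanolkotabi [7] replace stability by access to many trajectories.

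The closest negative result is due to McGoff and Nobel [8]. They show that least squares over a whole record can be inconsistent for model families of positive entropy. This corresponds to $T=N$, whereas our examples already fail at $T\asymp\sqrt N$.

Koiran and Sontag [9], and Fathollah Pour and Ashtiani [10], prove capacity and sample-complexity lower bounds linear in $T$ for recurrent networks. These concern independent sequences from a worst-case distribution, and they suggest the rate $T^2/N$ for $N/T$ independent subsections. Here that rate persists with all overlapping subsections of one record and a fixed input law.

Three tools are borrowed. Storing a table in a Cantor expansion goes back to Siegelmann and Sontag [11]. Lemma 7 uses the offset argument of [12], whose martingale form appears in [4]. Lemma 8 uses the Hölder argument of Janson [13].

## 4 Theoretical analysis

For $\delta\in(0,1)$, write $H=T+\log(N/\delta)$. In Section 4.1, constants $C$ depend only on $p$, $L$, $n$ and the system.

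### 4.1 Consistency without predictor convergence

**Lemma 7 (Noise cross term).** Assume Conditions 1 and 3, and fix $a>0$. With probability at least $1-\delta$, all $\xi\in\Xi$ satisfy

$$2|G_N(\xi)|\le aQ_N(\xi)+\frac{CTH}{aN}+\frac{a+2}{N}.$$

**Proof.** Let $B_0=\mathbb E(|u_k|+|y_k|+|\mu_k|+|e_k|)$ and $Z=1+2B_0N/\delta$. By Markov's inequality, with probability at least $1-\delta/2$, these four signals are bounded by $Z$ on the whole record. Call this event $\mathcal E$.

Take a net $\mathcal N\subset\Xi$ of radius $(4N^2\Lambda^{2T}Z^2)^{-1}$, with $\log|\mathcal N|\le CH$. On $\mathcal E$, Lemma 4 gives $|d_{t,k}|\le2\Lambda^TZ$. It also shows that moving $\xi$ to its nearest net point changes each of $Q_N$ and $G_N$ by at most $1/N$.

For fixed $\xi$, let $D_s=\sum_{t+k=s}d_{t,k}$, summed over the training subsections. This is $\mathcal F_{s-1}$-measurable and has at most $T$ terms. Therefore

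$$MG_N=\sum_se_s^\top D_s,\qquad \sum_s|D_s|^2\le TMQ_N.$$

Successive conditioning gives, for every real $\zeta$,

$$\mathbb E\exp\Big(\zeta\sum_se_s^\top D_s-\tfrac12\zeta^2\sigma^2\sum_s|D_s|^2\Big)\le1.$$

Take $\zeta=\pm a/(\sigma^2T)$, and apply Markov's inequality and a union bound. With probability at least $1-\delta/2$, every net point satisfies

$$2|G_N|\le aQ_N+\frac{2\sigma^2T\log(4|\mathcal N|/\delta)}{aM}.$$

On $\mathcal E$, this extends to $\Xi$ with the stated error. ∎

**Lemma 8 (Fresh data).** Under Conditions 1–3, with probability at least $1-\delta$, all $\xi\in\Xi$ satisfy

$$P_T(\xi)\le2Q_N(\xi)/T+CH^2/N.$$

**Proof.** Let $\ell_t(\xi)=T^{-1}\sum_{k<T}\min\{1,|d_{t,k}|^2\}\in[0,1]$. Its mean is $P_T$, and its average over $t$ is at most $Q_N/T$.

Define $\tilde\ell_t$ in the same way, using the system restarted from $x^\circ$ at time $t-n-q$. The map $d\mapsto\min\{1,|d|^2\}$ is 2-Lipschitz, so Lemma 4 gives

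$$\sup_\xi|\ell_t-\tilde\ell_t|\le W_t:=4\Lambda^T\sum_{s=t-n}^{t+T-1}|\mu_s-\tilde\mu_s|.$$

By Condition 2, $\mathbb EW_t\le C\Lambda^T\lambda^q$. Choose $q\le CH$ so that this is at most $\delta/(4N)$. Then $M^{-1}\sum_tW_t\le1/N$ with probability at least $1-\delta/4$.

Put $q'=q+n+T\le CH$. Within each residue class of $t$ modulo $q'$, the variables $\tilde\ell_t$ are i.i.d. Hölder's inequality over these classes, and $e^{-x}\le1-x/2$ on $[0,1]$, give

$$\mathbb E\exp\Big(-\frac1{q'}\sum_t\tilde\ell_t\Big)\le\big(\mathbb Ee^{-\tilde\ell_t}\big)^{M/q'}\le\exp\Big(-\frac{M\,\mathbb E\tilde\ell_t}{2q'}\Big).$$

With the net from Lemma 7, it follows that with probability at least $1-\delta/4$,

$$\mathbb E\tilde\ell_t\le\frac2M\sum_t\tilde\ell_t+\frac{2q'\log(4|\mathcal N|/\delta)}M\qquad\text{on }\mathcal N.$$

The last term is at most $CH^2/N$, and replacing $\tilde\ell$ by $\ell$ costs at most $3/N$.

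It remains to pass from $\mathcal N$ to $\Xi$. On $\mathcal E$, this changes $Q_N$ by at most $1/N$. It also changes $P_T$ by at most $1/N$, by Lemma 4, since $\mathbb E\big(1+\max_{1\le s\le N}(|u_s|+|y_s|)\big)\le Z$. ∎

**Theorem 9 (Finite-sample bound).** Assume Conditions 1 and 3, and fix $\xi^\circ\in\Xi$. With probability at least $1-\delta$, every global minimizer satisfies

$$Q_N(\hat\xi_N)\le3Q_N(\xi^\circ)+CTH/N$$

and, if Condition 2 also holds,

$$P_T(\hat\xi_N)\le6Q_N(\xi^\circ)/T+CH^2/N.$$

If $\xi^\circ$ is exact, the first term in each bound vanishes.

**Proof.** By (3), $Q_N-2G_N$ is no larger at $\hat\xi_N$ than at $\xi^\circ$. For $0<a<1$, Lemma 7 gives

$$(1-a)Q_N(\hat\xi_N)\le(1+a)Q_N(\xi^\circ)+\frac{CTH}{aN}. \tag{7}$$

Take $a=1/2$ and apply Lemma 8, using $\delta/2$ in both lemmas. ∎

**Theorem 10 (Consistency).** Assume Conditions 1 and 3, and $R_*<\infty$. If $T\to\infty$ and $T=o(\sqrt N)$, then $\operatorname{dist}(\hat\xi_N,\Xi_*)\to0$ almost surely. Under Condition 2, also $P_T(\hat\xi_N)\to0$ almost surely.

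**Proof.** Fix $\xi_*\in\Xi_*$. The ergodic theorem applies to the integrable stationary sequence $\sum_{k\ge0}|d_{t,k}(\xi_*)|^2$. It gives $\limsup_NQ_N(\xi_*)\le R_*$ almost surely.

Use (7) with $\delta=N^{-2}$. Then $TH/N\to0$. The Borel–Cantelli lemma, followed by $a\downarrow0$ along a sequence, gives

$$\limsup_NQ_N(\hat\xi_N)\le R_*\quad\text{almost surely}. \tag{8}$$

Fix $K$. By Lemma 4, $\sum_{k<K}|d_{t,k}(\xi)|^2$ is Lipschitz in $\xi$, with a stationary integrable Lipschitz constant. Apply the ergodic theorem to this constant and to finite nets of $\Xi$. It follows that, almost surely and uniformly on $\Xi$,

$$\frac1M\sum_t\sum_{k<K}|d_{t,k}(\xi)|^2\longrightarrow R_K(\xi):=\sum_{k<K}\mathbb E|d_{t,k}(\xi)|^2 .$$

Eventually $T\ge K$, and the left side is then at most $Q_N(\xi)$. By (8), every limit point $\bar\xi$ of the estimates has $R_K(\bar\xi)\le R_*$. Letting $K\to\infty$ gives $\bar\xi\in\Xi_*$, and compactness proves the first claim.

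The second claim follows from Theorem 9 with $\xi^\circ=\xi_*$ and $\delta=N^{-2}$. ∎

Theorem 10 also identifies the limiting encoder. Its effect on $V_N$ vanishes like $1/T$, yet it is still fitted so as to minimize the total transient.

### 4.2 Prediction risk under full overlap

Let $g^0\in\mathcal G$ have $\gamma=1$ and all other entries zero. Its states $c,z,w$ remain zero, so it is exact.

**Theorem 11 (The rate $T^2/N$ is attained).** Consider system (4). Let $\delta\in(0,1)$, $N\ge128$ and $8\log_2(N/\delta)\le T\le N/4$. Put

$$\pi=2^{-21}\min\{1,\delta T^2/N\}.$$

1. With probability at least $1-\delta$, every standard model set contains a model with $Q_N=0$ and $P_T\ge\pi$. For noise-free data, this model is a global minimizer.
2. Let $e_k\sim\mathcal N(0,\sigma^2)$. There is a compact $\Xi\subset\mathcal G$ containing $g^0$, depending on $N,T,\delta$, such that with probability at least $1-\delta$, *every* global minimizer has $P_T\ge\pi$.
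3. Let $e_k\sim\mathcal N(0,\sigma^2)$, and let $T=T_N\le N/4$ be any sequence with $\limsup T^2/N>0$. There are a *fixed* compact $\Xi\subset\mathcal G$ containing $g^0$ and a constant $c_1>0$ with the following property. For infinitely many $N$, with probability at least $1/2$, every global minimizer has $P_T\ge c_1$.

**Proof.** *Step 1: scales.* Let $m$ be the least integer with $4^m\ge2N/\delta$. Then $4^m<8N/\delta$, $m\ge5$ and $T\ge8m+8$. Let $J$ be the largest even integer not exceeding $\min\{T/4,2^{m-1}\}$. We have

$$J\ge2m+2,\qquad J\ge\min\{T/8,2^{m-1}\},\qquad 2^{-12}J^24^{-m}\ge\pi. \tag{9}$$

Call a table *admissible* if it is supported in $(J/2,J]$ and has at least $J/4$ ones. For $0<\bar\alpha\le1/2$, let $\Xi(m,J,\bar\alpha)$ be the compact set of parameters with

$$\kappa=2^{-m},\quad \vartheta=\vartheta_\omega\text{ for an admissible }\omega,\quad |\alpha|\le\bar\alpha,\quad \gamma=1,\quad \varepsilon=\beta=0 .$$

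*Step 2: all these models predict badly.* Start a fresh subsection at time $0$. For $m<k\le2^{m-1}$, the first visible marker is at time $k$ if $u_{k-m}=\dots=u_{k-1}=1$, $u_{k-m-1}=0$, and no earlier run of $m$ ones occurs. This has probability at least

$$2^{-m-1}(1-k2^{-m})\ge2^{-m-2}.$$

At a marker, the current input is zero with probability $1/2$, and the counter then starts afresh. So, conditionally on the past, the gap to the next marker equals any given $j\in(J/2,J]$ with probability at least $2^{-m-3}$.

Sum over the $J/2$ positions $k\in(J/2,J]$ of the first marker, and over the gaps $j$ with $\omega_j=1$. These events are disjoint. By Lemma 5, $w=1$ from time $2J+1$ onwards with probability at least

$$(J/2)(J/4)\,2^{-2m-5}=2^{-8}J^24^{-m}.$$

If $T'\ge4J$, this covers at least a quarter of the first $T'$ samples, and the deviation on each of them is at least $1/2$. Hence

$$P_{T'}(g)\ge2^{-12}J^24^{-m}\ge\pi\qquad\text{for all }T'\ge4J,\ g\in\Xi(m,J,\bar\alpha). \tag{10}$$

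*Step 3: some admissible table is never triggered in training.* For $j>m$, two given times at distance $j$ are both markers with probability $4^{-m}$. The expected number of marker pairs in the record whose distance lies in $(J/2,J]$ is therefore at most $NJ4^{-m}/2\le\delta J/4$.

With probability at least $1-\delta$, there are fewer than $J/4$ such pairs. At least $J/4$ distances in $(J/2,J]$ are then absent from the record. Let $\omega$ list these distances. By Lemma 5, $w=0$ throughout every training subsection. Taking $\alpha=0$ proves claim 1.

*Step 4: every minimizer.* Let $\bar e=(MT)^{-1}\sum_t\sum_{k<T}e_{t+k}$, a nondegenerate Gaussian variable. Any model with $d_{t,k}=\alpha$ on all training subsections satisfies

$$V_N(g)-V_N(g^0)=\alpha^2-2\alpha\bar e. \tag{11}$$

Take $\Xi=\{g^0\}\cup\Xi(m,J,1/2)$. On the event of Step 3, a small $\alpha$ with the sign of $\bar e$ makes (11) negative. So $g^0$ is not a minimizer, and (10) proves claim 2.

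*Step 5: a fixed model set.* Choose $\tau>0$ and an increasing sequence $N_i$ whose truncation lengths $T_i$ increase and satisfy $T_i^2\ge\tau N_i$. Use $\delta=1/4$ and the corresponding $m_i,J_i$. After passing to a subsequence, Step 1 applies to every $i$, and $m_{i+1}\ge T_i$.

Put $\bar\alpha_1=1/2$. Choose $0<\bar\alpha_{i+1}\le\bar\alpha_i/2$ so that $\Pr(|\bar e|\le\bar\alpha_{i+1})\le1/4$ at sample size $N_i$. Define

$$\Xi_i=\Xi(m_i,J_i,\bar\alpha_i),\qquad \Xi=\{g^0\}\cup\bigcup_i\Xi_i .$$

On $\Xi_i$, the parameters $\kappa,\vartheta,\alpha$ tend uniformly to zero as $i\to\infty$. Hence $\Xi$ is compact.

At sample size $N_i$, the models in $\Xi_{i'}$ with $i'>i$ see no marker in any subsection. They and $g^0$ therefore obey (11) with $|\alpha|\le\bar\alpha_{i+1}$.

With probability at least $1/2$, Step 3 succeeds at level $i$ and $|\bar e|>\bar\alpha_{i+1}$. The untriggered model in $\Xi_i$ with $\alpha=\operatorname{sign}(\bar e)\min\{\bar\alpha_i,|\bar e|\}$ then has strictly smaller loss than all those models, by (11). Every minimizer thus lies in $\Xi_1\cup\dots\cup\Xi_i$. By (10), its risk $P_{T_i}$ is at least $2^{-21}\min\{1,\tau/4\}$. ∎

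For fixed $\delta$, claim 2 matches Theorem 9, whose constant is uniform over compact subsets of $\mathcal G$. Claim 1 holds for every selection of subsections, since the table is not triggered anywhere in the record. This is compatible with the overlap theorem of [1], which concerns the variance of the loss at the true parameter.

### 4.3 Overfitting of the noise

The table can also be used to fit the noise. We now take $e_k\sim\mathcal N(0,\sigma^2)$ in (4).

**Lemma 12 (Gain from noise fitting).** Let $K\le T\le N/4$ be integers with $K\to\infty$ and $K/N\to0$. With probability tending to one, some $g\in\mathcal G$ with $\alpha=\gamma=\beta=0$ and $\varepsilon\ge0$ satisfies

$$2G_N(g)-Q_N(g)\ge c_0\sigma^2KT/N,\qquad c_0=10^{-6}.$$

**Proof.** Choose $m$ with $K\le2^m<2K$, and put $J=\lfloor K/4\rfloor$. For large $N$, we have $m\le K/4$ and $J\ge K/5$.

Let $\nu_s\le T$ count the training subsections that contain $s$ and in which the marker $s-A_s$ is visible. If $s\in I=[n+T,N-T+1]$ and $A_s\le J$, then

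$$\nu_s=T-A_s-m\ge T/2.$$

For large $N$, the interval $I$ contains at least $N/(3K)$ disjoint blocks of $K$ consecutive times. Call a block starting at $s_0$ *good* if some $s'\in[s_0+m,s_0+m+J-1]$ is a marker and none of $s'+1,\dots,s'+J-1$ is. A good block contains a time of each age $1,\dots,J$.

The $J$ choices of $s'$ give disjoint events. By requiring $u_{s'}=0$, we see that each has probability at least

$$2^{-m}\cdot\tfrac12(1-J2^{-m})\ge\frac3{16K}.$$

So a block is good with probability at least $3/80$. This event depends only on the inputs in the block, so the blocks are independent. With probability tending to one, at least $N/(100K)$ of them are good.

Condition on such an input, and put $S_j=\sum_{s:A_s=j}\nu_se_s$ for $j\le J$. These are independent centred Gaussians with standard deviations at least $\sigma T\sqrt{N/K}/20$. Each exceeds that value with probability greater than $0.15$. With probability tending to one, at least $J/10\ge K/50$ of them do, and then

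$$\sum_{j\le J}\max\{S_j,0\}\ge10^{-3}\sigma T\sqrt{NK}.$$

Set $\omega_j=1$ exactly when $j\le J$ and $S_j>0$. Take $\kappa=2^{-m}$, $\vartheta=\vartheta_\omega$ and $\varepsilon=10^{-3}\sigma\sqrt{K/N}$, which is at most one for large $N$. Lemma 5 gives

$$MG_N=\varepsilon\sum_{j\le J}\max\{S_j,0\}\ge c_0\sigma^2KT,\qquad MQ_N\le\varepsilon^2TN=c_0\sigma^2KT.$$

Since $M\le N$, the claim follows. ∎

**Theorem 13 (In-sample error and wrong limits).** Consider system (4) with Gaussian noise.

1. Let $\log N\le T=o(N)$. For every standard model set there are constants $c_1,c_2>0$ such that, with probability tending to one, every global minimizer satisfies
$$c_1T^2/N\le Q_N(\hat\xi_N)\le c_2T^2/N.$$
2. Let $T\le N/4$, and suppose $T^2\ge\tau N$ along a subsequence, with $\tau>0$. There are $\beta_0>0$ and a fixed compact $\Xi\subset\mathcal G$ with $\Xi_*=\{g^0\}$ and the following property. With probability tending to one along the subsequence, every global minimizer has $R(\hat\xi_N)\ge\beta_0^2$ and $\operatorname{dist}(\hat\xi_N,\Xi_*)\ge\beta_0$.

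**Proof.** For claim 1, take $\delta=1/N$, so that $H\le3T$. The upper bound is Theorem 9 with an exact model.

For the lower bound, apply Lemma 12 with $K=T$. By (3), every minimizer then has $2G_N(\hat\xi_N)\ge c_0\sigma^2T^2/N$. Apply Lemma 7 with a constant $a$ so large that $3C/a\le c_0\sigma^2/4$. For large $N$, we also have $a+2\le c_0\sigma^2T^2/4$. Therefore

$$aQ_N(\hat\xi_N)\ge c_0\sigma^2T^2/(2N).$$

For claim 2, take $K=\min\{T,\lfloor\sqrt N\rfloor\}$. Along the subsequence, $KT/N\ge\tau':=\min\{\tau,\sqrt\tau/2\}$. Put $\beta_0^2=\min\{1,c_0\sigma^2\tau'/2\}$ and

$$\Xi=\{g^0\}\cup\{g:\ \kappa,\vartheta,\varepsilon\in[0,1],\ \alpha=\gamma=0,\ \beta=\beta_0\}.$$

Every model in the second part has $d_{t,0}=\beta_0$. It therefore has $R\ge\beta_0^2$, and its distance from $g^0$ is at least $\beta_0$.

Take the model from Lemma 12 and set $\beta=\beta_0$. Since $b=0$ at the first sample of a subsection and $v=0$ afterwards, this changes $Q_N-2G_N$ by

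$$\beta_0^2-\frac{2\beta_0}M\sum_te_t=\beta_0^2+o_{\Pr}(1).$$

Hence $Q_N-2G_N\le-c_0\sigma^2\tau'/2+o_{\Pr}(1)$ for this model, while it equals zero at $g^0$. With probability tending to one, $g^0$ is not a minimizer. ∎

### 4.4 The threshold

**Corollary 14 (Admissible truncation lengths).** Let $T=T_N\to\infty$ with $T\le N/4$. The following statements are equivalent.

1. $T=o(\sqrt N)$.
2. $\operatorname{dist}(\hat\xi_N,\Xi_*)\to0$ in probability, for every system and model set satisfying Conditions 1–3 and $R_*<\infty$.
3. $P_T(\hat\xi_N)\to0$ in probability, for every such system and model set.

The equivalence remains valid if the model set must contain an exact model, and for every rule for choosing among global minimizers.

**Proof.** Theorem 10 shows that statement 1 implies the other two. If statement 1 fails, claim 2 of Theorem 13 refutes statement 2, and claim 3 of Theorem 11 refutes statement 3. Both examples contain an exact model and apply to all global minimizers. ∎

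## 5 Conclusion

Under Conditions 1–3 and $R_*<\infty$, truncation replaces stability of the model set in the consistency theory of the subspace encoder precisely when $T=o(\sqrt N)$. One factor $T$ in the rate $T^2/N$ comes from the exponential sensitivity of the predictor to its weights. The other comes from the dependence between overlapping subsections. A five-state network shows that neither factor can be removed in general.

The results concern global minimizers, and make no claim about the models returned by stochastic gradient descent with early stopping. The lower bounds use a binary input and a weight with a growing number of significant digits. The inconsistency examples with noise use restricted parameter sets; for fully trainable networks with noise, the bound on every minimizer is in-sample. Whether the same threshold is necessary for tanh networks remains open.
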